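# UNIVERSAL WELL-POSEDNESS FOR PERTURBED OPTIMIZATION PROBLEMS WITH NONCONVEX ENERGIES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^2$ be bounded and open. For an open set $D\subseteq\Omega$, let $Z=u_0+H^1_0(D)$ and $J(z)=-\int_DW(\nabla z)$. We consider the maximization over $Z$ of $J(z)+\|x-z\|^p$ $(1\le p<2)$, of $J(z)-\|x-z\|^p$ $(p\ge1)$ and of $J(z)+\int_Dxz$, where $\|\cdot\|$ is the $L^2$ norm. The energy $W$ may be nonconvex. It is assumed to be semiconcave and of quadratic growth, with nondegenerate transitions between its phases; every minimum of finitely many strictly convex quadratics is allowed. We prove that, for $0\le s<1/2$, there is a dense $G_\delta$-subset of $H^s(\Omega)$ each of whose elements $x$ makes all these problems generalized well-posed at once, for all $W$, $D$, $u_0$ and $p$. The last two problems are then well-posed. The same holds in $C(\overline\Omega)$ and in the little Hölder spaces of exponent less than $1/2$. No element of $H^{1/2}(\Omega)$ has this property.

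*Mathematics Subject Classification*: 49J45, 49K40, 41A65, 54E52.

*Key words and phrases*: Perturbed optimization problem, Well-posedness, $G_\delta$-subset, Nonconvex variational integral, Optimal design.

## 1. INTRODUCTION

Let $Z$ be a subset of a Banach space, $J:Z\to\mathbb R$ a function and $p\ge1$. The perturbed optimization problem $\max_J(x,Z)$ asks for a maximizer over $Z$ of

$$J(z)+\|x-z\|^p. \tag{1.1}$$

Baranger [1] and Bidaut [4] studied it as a remedy for the nonexistence of solutions of nonconvex problems governed by partial differential equations; see also [2]. Peng, Li and Yao [15] took up its generic well-posedness in nonreflexive spaces, for relatively weakly compact $Z$ and upper semicontinuous $J$, under a Kadec condition.

In these results the set of good parameters $x$ depends on $Z$, $J$ and $p$. The perturbation also depends on the problem in Stegall's variational principle [17] and in recent work such as [3]. In the abstract setting this cannot be avoided: whatever $x\in\ell_2$ is, the set $\{x+(1-1/n)e_n:n\ge1\}$ has no point farthest from $x$.

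We show that, for a large class of the concrete problems which motivated the theory, a single parameter serves for every problem in the class. Let $\Omega\subset\mathbb R^2$ be bounded and open, let $D\subseteq\Omega$ be nonempty and open, and let $u_0\in H^1(D)$. Let $\|\cdot\|$ be the norm of $L^2(D)$, and put

$$Z=u_0+H^1_0(D),\qquad J(z)=-\int_DW(\nabla z).$$

Along with (1.1), where we take $1\le p<2$ to ensure coercivity, we consider the maximization of

$$J(z)-\|x-z\|^p\qquad(p\ge1) \tag{1.2}$$

and of

$$J(z)+\int_Dxz. \tag{1.3}$$

Problem (1.3) is the basic scalar problem of the calculus of variations, with load $x$.

When $W$ is not convex, $J$ is not upper semicontinuous in $L^2(D)$, and the abstract theorems do not apply. Stegall's principle does give good loads in $H^{-1}(D)$ for each fixed problem, but $L^2(D)$ is meagre in that space. Maximizing sequences tend to develop ever finer oscillations, and solutions often fail to exist. The known existence theorems typically require affine boundary data and no load [7, 12], or a convex envelope that is locally affine where it differs from $W$ [11]. In the optimal design of two isotropic conductors under a constant load, the only smooth simply connected planar domains with a classical solution are discs [14, 6].

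Our main result, Theorem 3.1, concerns the *admissible* energies of Definition 2.1. These include all minima of two $C^3$ uniformly convex wells with bounded Hessians, and all minima of finitely many strictly convex quadratics. Let $X$ be $C(\overline\Omega)$, or a Sobolev or little Hölder space with less than half a derivative. We construct a dense $G_\delta$-subset $\mathcal G$ of $X$ such that, for every $x\in\mathcal G$, problems (1.1)–(1.3) are generalized well-posed **for all admissible $W$, all $D$, all $u_0$ and all $p$ as above**. Theorem 3.2 shows that the threshold is exact: if $x$ is of class $H^{1/2}$ on some disc, then existence fails for almost every rotation of the simplest double well. We do not treat higher dimensions or vector-valued functions.

The idea is as follows. Where two phases are mixed, the stress satisfies a scalar conservation law whose source is the load. We perturb the load by small radial chirps, which resemble Fresnel zone plates. A characteristic crossing a plate is somewhere tangent to its rings, whatever $W$ and the boundary data may be, and there it receives an oscillating impulse. Consequently the gradient of a relaxed solution cannot be close to a constant mixed value near a plate. The main step is Lemma 3.3, an estimate for the stress which is uniform in the wavelength of the chirp although the $H^1$ norm of the load is not.

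Several tools are borrowed. The difference quotient estimate for the stress is that of Carstensen and Müller [5]. Lemma 3.1 uses the classical planar combination of good circles with a maximum principle, as in [9]. The commutator in Lemma 3.3 is that of DiPerna and Lions [10], and the passage from extreme points to strong convergence is due to Visintin [19]. The Fourier computation in Theorem 3.2 is the one behind velocity averaging [13].

## 2. PRELIMINARIES

Points of the plane are written $\omega=(y,t)$, and $B_\rho$ is the open disc of radius $\rho$ about $0$. Lebesgue measure is denoted by $|\cdot|$, and $\Delta_h\phi=\phi(\cdot+h)-\phi$. We often use the fact that the gradient of a Sobolev function vanishes a.e. on each of its level sets.

Let $F$ be the convex envelope of $W$ and $F^*$ its conjugate. We call $\partial F^*(\sigma)$ the *face* with stress $\sigma$. It is the set on which $F$ coincides with its supporting affine function of slope $\sigma$.

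**Definition 2.1.** A stress $\sigma_*$ is *regular* if, near $\sigma_*$, one has $F^*=Q_0+|Q_1|$ with $C^3$ functions $Q_0,Q_1$ such that $Q_1(\sigma_*)=0$ and $\nabla Q_1(\sigma_*)\ne0$. A function $W:\mathbb R^2\to\mathbb R$ is *admissible* if

(i) for some $c,C>0$, $W(\xi)\ge c|\xi|^2-C$ and $W(\xi)-C|\xi|^2$ is concave;

(ii) all but countably many of the stresses whose face is not a singleton are regular.

If $W=\min_iW_i$, then $F^*=\max_iW_i^*$. Hence $\min\{W_1,W_2\}$ is admissible whenever $W_i\in C^3$ and $cI\le D^2W_i\le CI$.

A minimum of finitely many distinct strictly convex quadratic polynomials is also admissible. Indeed, outside a finite set, the union of the conics $\{W_i^*=W_j^*\}$, $i\ne j$, is a smooth curve, and locally a single $W_i^*$ is largest on each side of it.

Finally, suppose that $W\in C^3$ satisfies (i). By the implicit function theorem, a stress is regular if its supporting plane touches $W$ at exactly two points and $D^2W>0$ at both.

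Under (i), the convex function $\xi\mapsto F(\xi+h)+F(\xi-h)-2C|h|^2$ lies below $2W$, hence below $2F$. Thus $\nabla F$ is Lipschitz. For any convex $F$ with $\Lambda$-Lipschitz gradient and any $w\in H^1$, put

$$\sigma=\nabla F(\nabla w),\qquad M_h=\Delta_h\sigma\cdot\Delta_h\nabla w.$$

The standard cocoercivity inequality reads

$$|\Delta_h\sigma|^2\le\Lambda M_h. \tag{2.1}$$

If $-\operatorname{div}\sigma=f\in L^2$ and $\zeta$ is a cutoff function, then testing with $\zeta^2\Delta_hw$ and using (2.1) gives

$$\int\zeta^2M_h\le2\int\zeta^2\Delta_hf\,\Delta_hw+4\Lambda\int|\nabla\zeta|^2|\Delta_hw|^2 \tag{2.2}$$

for small $h$. In particular, $f\in H^1$ implies $\sigma\in H^1_{\rm loc}$.

We need three known results. They are taken from [8, Chapter 9], [16] and [18, Chapter VIII], respectively.

**Proposition 2.1.** *Let $W$ satisfy Definition 2.1(i). For each $z\in Z$ there are $z_n\in Z$ such that $z_n\to z$ in $L^2(D)$ and $\int_DW(\nabla z_n)\to\int_DF(\nabla z)$.*

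Thus the suprema in (1.1)–(1.3) do not change when $W$ is replaced by $F$. We call the resulting problems *relaxed*.

**Proposition 2.2.** *Let $A:\mathbb R^2\to\mathbb R^2$ be continuous, with $|A(\xi)|\le\Lambda|\xi|$ and $A(\xi)\cdot\xi\ge\Lambda^{-1}|\xi|^2-\Lambda$. Let $w\in H^1(B_\rho)$ satisfy $\|w\|_{L^2}\le1$ and $|\operatorname{div}A(\nabla w)|\le1+|w|$. Then $|w|\le C(\Lambda,\rho,\rho')$ on $B_{\rho'}$ for each $\rho'<\rho$.*

**Proposition 2.3.** *Let $\varphi\in C^2(I)$ satisfy $\varphi''\ge1/2$ on an interval $I$. Let $A$ be Lipschitz on $I$, let $\ell>0$, and put $\|A\|_*=\sup_I|A|+\int_I|A'|$. Then*

$$\Big|\int_IAe^{i\varphi/\ell}\Big|\le C\sqrt\ell\,\|A\|_*.$$

*If also $|\varphi'|\ge d>0$ on $I$, the bound $C\ell d^{-1}\|A\|_*$ holds. Here $C$ is an absolute constant.*

## 3. UNIVERSAL EXISTENCE AND WELL-POSEDNESS RESULTS

Fix $0<\alpha<1/2$ and put $\mu=(1-2\alpha)/8$. Throughout, $X$ is a Banach space continuously embedded in $L^2(\Omega)$. We assume that the restrictions of the functions $\phi\in C_c^\infty(\mathbb R^2)$ form a dense subspace of $X$ and satisfy

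$$\|\phi\|_X\le C\|\phi\|_{C^{0,\alpha}(\mathbb R^2)}.$$

For suitable $\alpha$, this covers $L^q(\Omega)$ with $2\le q<\infty$, $C(\overline\Omega)$, and the spaces $H^s(\Omega)$ of restrictions with $0\le s<1/2$. It also covers the closure of the smooth functions in any Hölder norm of exponent less than $1/2$.

Fix a smooth radial function $\chi_0$, supported in $\{1/2<|\omega|<3\}$ and equal to $1$ near $\{1\le|\omega|\le2\}$. For $0<\ell<1$, define the *plate*

$$g_\ell(\omega)=\sqrt\ell\,\chi_0(\omega)\cos\frac{|\omega|^2}{2\ell}.$$

For $\Lambda\ge2$, let $\mathcal F_\Lambda$ be the set of convex functions $F$ with $\Lambda$-Lipschitz gradient such that

$$F(0)=0,\qquad\nabla F(0)=0,\qquad F(\xi)\ge\Lambda^{-1}|\xi|^2-\Lambda.$$

Let $\mathcal M_\Lambda$ consist of those $F\in\mathcal F_\Lambda$ for which $F^*=Q_0+|Q_1|$ on $B_{1/\Lambda}$, where $\|Q_i\|_{W^{3,\infty}}\le\Lambda$ and, for some number $\theta_*$,

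$$Q_1(0)=0,\quad|\nabla Q_1(0)|\ge\Lambda^{-1},\quad\nabla Q_0(0)+\theta_*\nabla Q_1(0)=0,\quad|\theta_*|\le1-\Lambda^{-1}.$$

For such an $F$, the gradient $0$ lies strictly inside a regular face.

Let $R\ge10$ and $0<\delta_0\le1$. We study the equation

$$-\operatorname{div}\nabla F(\nabla w)=\delta g_\ell+f_0+\kappa w\quad\text{in }B_{5R}, \tag{3.1}$$

where the constants $\delta,\kappa$ and the function $f_0$ satisfy

$$\delta_0/2\le|\delta|\le\delta_0,\qquad\|f_0\|_{W^{2,\infty}(B_{5R})}+|\kappa|\le\ell^\mu. \tag{3.2}$$

A *flat sequence* is a sequence of tuples $(F,w,\delta,\ell,f_0,\kappa)$ satisfying (3.1) and (3.2), with

$$F\in\mathcal M_\Lambda,\qquad\ell\to0,\qquad\|w\|_{H^1(B_{5R})}\to0.$$

Our first aim is to show that, for suitable $R$ and $\delta_0$, no flat sequence exists.

Until the end of Lemma 3.4 we consider a flat sequence and suppress its index. All estimates are meant for large indices, and $o(1)$ refers to the sequence. Constants $C,c$ depend only on $\Lambda$. Constants $C_R$ may also depend on $R$ and $\mu$, but not on $\delta_0$. Since $|\delta|\ge\delta_0/2$, a term $o(1)$ is eventually less than $\delta^2$.

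Write $g=\delta g_\ell$, let $f$ be the right-hand side of (3.1), and let $\sigma=\nabla F(\nabla w)=(\sigma_1,s)$. Then $\sigma\in H^1_{\rm loc}$ and $|\sigma|\le\Lambda|\nabla w|$. By Proposition 2.2, $|w|\le C_R$ on $B_{4R}$. We extend $f_0$ to $\mathbb R^2$ with $\|f_0\|_{W^{2,\infty}}=o(1)$.

Since $g$ is radial, we may rotate the coordinates so that $\nabla Q_1(0)$ is a positive multiple of $(1,0)$. There is then $r=r(\Lambda)>0$ such that, in $B_{5r}$, the zero set of $Q_1$ is a graph $\sigma_1=\gamma(s)$, and $Q_1$ has the same sign as, and size comparable to,

$$q=\sigma_1-\gamma(s).$$

Put $a=\gamma'$ and $b(s)=\frac{d}{ds}Q_0(\gamma(s),s)$, so that $a(0)=0$. Taking $r$ small, we extend $\gamma$ and $b$ to $\mathbb R$ with $|a|\le1$ and $\|a\|_{W^{2,\infty}}+\|b\|_{W^{2,\infty}}\le C$.

On the graph, $\nabla Q_1=\lambda(s)(1,-a(s))$, where $\lambda\ge c$ is Lipschitz. The map

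$$\beta(\sigma)=\nabla Q_0(\sigma)+\operatorname{sign}(q)\big[\nabla Q_1(\sigma)-\nabla Q_1(\gamma(s),s)\big]$$

is Lipschitz on $B_{5r}$, because the bracket vanishes where $q=0$. Since $\nabla w\in\partial F^*(\sigma)$, wherever $|\sigma|\le4r$ we have

$$\nabla w=\nabla Q_0(\sigma)+\theta\nabla Q_1(\sigma)=\beta(\sigma)+\theta\lambda(s)(1,-a(s)), \tag{3.3}$$

with $|\theta|\le1$, and $\theta=\operatorname{sign}q$ if $q\ne0$.

Put $\tau=(a(s),1)$ and $\partial_\tau=\tau\cdot\nabla$. From (3.1) and (3.3),

$$\partial_\tau s=-f-\partial_yq\ \text{ a.e.},\qquad|\partial_\tau w-b(s)|\le C|q|\ \text{ where }|\sigma|\le4r. \tag{3.4}$$

The first lemma shows that the stress rarely leaves the region where this description is valid.

**Lemma 3.1.** $|\{\omega\in B_3:|\sigma(\omega)|>r\}|\le C_R\ell^{3/2}$.

*Proof.* Put $f_1=f_0+\kappa w$, so that $\|f_1\|_{H^1(B_{5R})}\le C_R\ell^\mu$. Let $\tilde w$ minimize $\int(F(\nabla z)-f_1z)$ over $w+H^1_0(B_{5R})$, and let $\tilde\sigma=\nabla F(\nabla\tilde w)$. By coercivity and (2.2),

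$$\|\tilde w\|_{H^1(B_{5R})}+\|\tilde\sigma\|_{H^1(B_{4R})}\le C_R.$$

One radial integration by parts gives $\|g\|_{H^{-1}}\le C_R\ell^{3/2}$. Subtracting the two equations and using cocoercivity, we get

$$\|\sigma-\tilde\sigma\|_{L^2}^2\le\Lambda\int g(w-\tilde w)\le C_R\ell^{3/2}. \tag{3.5}$$

In particular, $\tilde\sigma\to0$ in $L^2$.

Let $K=\partial F^*(0)$ and $d=r/(16\Lambda)$. By the representation of $F^*$, there is $r'=r'(\Lambda)\in(0,r/4)$ such that each face with stress in $\overline B_{r'}$ lies within distance $d$ of $K$. The one-dimensional Sobolev inequality on circles gives

$$\int_R^{3R}\sup_{\partial B_\rho}|\tilde\sigma|^2\,d\rho\le C_R\|\tilde\sigma\|_{L^2}\|\tilde\sigma\|_{H^1(B_{4R})}=o(1).$$

So the set $I$ of radii $\rho\in(R,3R)$ for which $|\tilde\sigma|\le r'$ on $\partial B_\rho$ has measure at least $R$. Put $\zeta(\omega)=|I\cap(|\omega|,\infty)|$.

For a unit vector $e$ and small $h>0$, set

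$$c_e=d+\max_{\xi\in K}e\cdot\xi,\qquad k_h=(h^{-1}\Delta_{he}\tilde w-c_e)^+.$$

As $h\to0$, $k_h$ tends in $L^2_{\rm loc}$ to $(\partial_e\tilde w-c_e)^+$, which vanishes a.e. where $\nabla\zeta\ne0$. Testing the equation for $h^{-1}\Delta_{he}\tilde\sigma$ with $\zeta k_h$ and using (2.1) gives

$$\frac1\Lambda\int_{\{k_h>0\}}\zeta\Big|\frac{\Delta_{he}\tilde\sigma}h\Big|^2\le\int\zeta k_h\frac{\Delta_{he}f_1}h-\int k_h\nabla\zeta\cdot\frac{\Delta_{he}\tilde\sigma}h.$$

The last integral tends to zero. By Fatou's lemma,

$$\int_{\{\partial_e\tilde w>c_e\}}\zeta|\partial_e\tilde\sigma|^2\le C_R\ell^\mu.$$

Where $|\tilde\sigma|>r/4$, the distance from $\nabla\tilde w$ to $K$ exceeds $4d$. Since $\operatorname{diam}K\le C$, the inequality $\partial_e\tilde w>c_e$ then holds for all $e$ in an arc of length at least $c$. Integrating over $e$, we obtain

$$\int_{\{|\tilde\sigma|>r/4\}}\zeta|\nabla\tilde\sigma|^2\le C_R\ell^\mu.$$

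Choose $\rho\in I$ such that $\zeta\ge1$ on $B_\rho$ and $(|\tilde\sigma|-r/4)^+\in H^1_0(B_\rho)$. The embedding of this space into $L^{3/\mu}$ yields

$$|B_\rho\cap\{|\tilde\sigma|>r/2\}|\le C_R\ell^{3/2}.$$

Together with (3.5), this proves the lemma. ∎

In view of (3.4), we introduce the characteristic system

$$\dot y=a(s),\qquad\dot v=b(s),\qquad\dot s=-g(y,t)-f_0(y,t)-\kappa v. \tag{3.6}$$

Its flow is of class $C^{1,1}$. By a *trajectory* we mean a solution on $[-R,R]$ with $|v|\le\sup_{B_{4R}}|w|$ at some time. The linearized system along a trajectory is

$$\dot Y=a'S,\qquad\dot V=b'S,\qquad\dot S=-(\partial_yg+\partial_yf_0)Y-\kappa V. \tag{3.7}$$

**Lemma 3.2.** *Fix a trajectory and $t_1\in[-R,R]$, and put $G(t)=\int_{t_1}^t\partial_yg(y(t'),t')\,dt'$. The following assertions hold, uniformly in the trajectory.*

(i) $|G|\le C|\delta|$.

(ii) *Solutions of (3.7) grow by a factor at most $C$ on $[-4,4]$, and at most $C_R$ on $[-R,R]$, in either direction of time. If $(Y,V,S)(t_1)=(1,V_1,S_1)$, then*

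$$|Y-1|+|S|\le C_R(|\delta|+|V_1|+|S_1|).$$

*If moreover $|V_1|+|S_1|\le|\delta|$, then $|S+GY-S_1|\le C_R\delta^2$.*

(iii) *Suppose that $y(t_1)\in[1,2]$ and $s(t_1)=o(1)$, and put $P=\min_{|t|\le3}\frac12(y(t)^2+t^2)$. Then*

$$G(3)-G(-3)=-\sqrt{2\pi}\,\delta\,y(t_1)\sin\Big(\frac P\ell+\frac\pi4\Big)+o(1).$$

*Proof.* On a trajectory $|v|\le C_R$, so $\dot s=o(1)$ and $\ddot y=o(1)$. Put $\varphi(t)=\frac12(y(t)^2+t^2)$. If the trajectory meets the support of $g$, then $|y|\le9$ on $[-3,3]$, and there

$$\varphi''=1+\dot y^2+y\ddot y\ge\tfrac12,\qquad\partial_yg=-\delta\ell^{-1/2}\chi_0\,y\sin(\varphi/\ell)+O(|\delta|\sqrt\ell).$$

Hence (i) follows from Proposition 2.3.

For (ii), put $\tilde S=S+GY$. Then

$$\dot{\tilde S}=-\partial_yf_0\,Y-\kappa V+Ga'S. \tag{3.8}$$

Thus $(Y,V,\tilde S)$ solves a linear system whose coefficients are bounded by $C$, and Gronwall's inequality gives the growth bounds. For the initial value $(1,0,0)$, (3.8) gives $|\tilde S|\le C_R|\delta|$, and hence $|S|+|Y-1|\le C_R|\delta|$. The general estimate follows by linearity. Inserting it into (3.8) proves the last assertion of (ii).

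In (iii) we have $s=o(1)$ throughout. Hence $\dot y=o(1)$, $y=y(t_1)+o(1)$ and $\varphi''=1+o(1)$, and $\varphi$ attains its minimum at a point $t_0=o(1)$. For fixed $N$, Proposition 2.3 shows that the range $|t-t_0|>N\sqrt\ell$ contributes at most $C/N$ to $\ell^{-1/2}\int\chi_0ye^{i\varphi/\ell}dt$. The remaining range contributes

$$y(t_1)e^{iP/\ell}\int_{-N}^Ne^{it^2/2}dt+o(1).$$

Letting $N\to\infty$ and taking imaginary parts gives (iii). ∎

Let $\mathcal L=\partial_t+a\partial_y+b\partial_v-(g+f_0+\kappa v)\partial_s$ denote differentiation along (3.6). For a function $H(t,y,v,s)$, write

$$\widehat H(y,t)=H\big(t,y,w(y,t),s(y,t)\big).$$

If $H$ is $C^1$, with bounded gradient for bounded $v$, then (3.4) gives

$$\partial_\tau\widehat H=\widehat{\mathcal LH}+\widehat{H_v}\,(\partial_\tau w-b(s))-\widehat{H_s}\,\partial_yq. \tag{3.9}$$

We fix smooth cutoff functions with values in $[0,1]$, depending only on $\Lambda$:

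- $\eta_0$ is supported in $B_{2r}$ and equals $1$ on $B_r$;
- $\eta_1$ is supported in $B_{4r}$ and equals $1$ on $B_{3r}$;
- $\psi_1$ is supported in $(-1,1)$ and equals $1$ on $[-1+\Lambda^{-1},1-\Lambda^{-1}]$.

Put

$$\vartheta=\eta_1(\sigma)\theta,\qquad\psi=\eta_0(\sigma)\psi_1(\vartheta),\qquad\Pi=(-3R,3R)\times(-R,R),$$

with $\vartheta=0$ where $|\sigma|>4r$. By (3.3) and the inequality $|\sigma|\le\Lambda|\nabla w|$,

$$|\vartheta-\theta_*|+|1-\psi|\le C|\nabla w|. \tag{3.10}$$

It is essential that the constant in the next lemma does not depend on $R$.

**Lemma 3.3.** *If $\delta_0$ is small enough in terms of $\Lambda$, then*

$$\|\nabla\sigma\|_{L^2(\Pi)}+\|\operatorname{div}(\psi\tau)\|_{L^2(\Pi)}\le C|\delta|.$$

*Proof.* Put

$$T=\limsup_{\epsilon\to0}\frac1{\epsilon^2|B_\epsilon|}\int_{B_\epsilon}\int_{B_{4R}}M_h\,d\omega\,dh.$$

Here and below, $\epsilon\to0$ with the member of the sequence fixed. Apply (2.2) with $\zeta=1$ on $B_{4R}$ and average over $h$. With (2.1), this shows that $T$ is finite and

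$$\int_{B_{4R}}|\nabla\sigma|^2\le CT,\qquad T\le\frac12\int\nabla g\cdot\nabla w+o(1). \tag{3.11}$$

*Step 1: estimates for $\vartheta$.* By (3.3),

$$\vartheta\,(1,-a(s))=\frac{\eta_1(\sigma)}{\lambda(s)}\big(\nabla w-\beta(\sigma)\big).$$

Take the curl. Since $\nabla w$ is curl-free and is bounded where $|\sigma|\le4r$, we get

$$|\operatorname{div}(\vartheta\tau)|\le C|\nabla\sigma|. \tag{3.12}$$

Let $\vartheta_\epsilon=\varrho_\epsilon*\vartheta$, where $\varrho_\epsilon$ is a standard mollifier supported in $B_\epsilon$. The identity

$$\partial_\tau\vartheta_\epsilon(\omega)=\varrho_\epsilon*\operatorname{div}(\vartheta\tau)(\omega)+\int\vartheta(\omega-h)\big(\tau(\omega)-\tau(\omega-h)\big)\cdot\nabla\varrho_\epsilon(h)\,dh$$

gives

$$\|\partial_\tau\vartheta_\epsilon\|_{L^2(\Pi)}\le C\sqrt T. \tag{3.13}$$

Apply the chain rule to $\eta_0(\sigma)\psi_1(\vartheta_\epsilon)$ and let $\epsilon\to0$. We obtain $\|\operatorname{div}(\psi\tau)\|_{L^2(\Pi)}\le C\sqrt T$. So it remains to prove that $T\le C\delta^2$.

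Let $U=\Pi\cap\{|\sigma|\le2r\}$. We claim that

$$|q|\,|\Delta_h\vartheta|\le C\min\{M_h,|\Delta_h\sigma|\}\quad\text{on }U. \tag{3.14}$$

If $|\sigma(\omega+h)|>3r$, then $|\Delta_h\sigma|\ge r$, and the claim follows from (2.1). Otherwise $\vartheta=\theta$ at both points. The sign condition in (3.3) then gives

$$|Q_1(\sigma)|\,|\Delta_h\theta|\le\Delta_h\theta\,\Delta_h[Q_1(\sigma)]\le C|\Delta_h\sigma|.$$

By Taylor's formula and (3.3), the middle term equals $M_h+O(|\Delta_h\sigma|^2)$, so it is also at most $CM_h$. This proves (3.14).

The derivatives of $\varrho_\epsilon$ have mean zero. Hence (3.14) shows that $q\nabla\vartheta_\epsilon$ is bounded in $L^2(U)$ and tends to zero in $L^1(U)$. Consequently,

$$q\nabla\vartheta_\epsilon\rightharpoonup0\ \text{ in }L^2(U),\qquad\limsup_{\epsilon\to0}\int_U|q|\,|\nabla^2\vartheta_\epsilon|\le CT, \tag{3.15}$$

where the second assertion follows in the same way from (3.14) and the definition of $T$.

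*Step 2: the main part of the forcing term.* By Lemma 3.1,

$$\int(1-\eta_0(\sigma))|\nabla g|\,|\nabla w|\le C_R\ell^{-1/2}\ell^{3/4}=o(1).$$

Put $N=\eta_0(\sigma)\lambda(s)(1+a(s)^2)$. By (3.3),

$$\eta_0(\sigma)\nabla g\cdot\nabla w=\eta_0(\sigma)\beta(\sigma)\cdot\nabla g-\eta_0(\sigma)\lambda a\,\vartheta\,\partial_\tau g+N\vartheta\,\partial_yg.$$

Integrate the first two terms by parts, using (3.12). Their integrals are at most $C\sqrt{\ell T}$ in absolute value. Therefore, with $m_\epsilon=N\vartheta_\epsilon$,

$$T\le\limsup_{\epsilon\to0}\Big|\int g\,\partial_ym_\epsilon\Big|+o(1)(1+\sqrt T). \tag{3.16}$$

*Step 3: a corrector.* Let $\Psi$ solve $\mathcal L\Psi=g$ with $\Psi=0$ for $t\le-3$. Thus $\Psi$ is the integral of $g$ along the past of a solution of (3.6). Its derivatives in $y,v,s$ have the form

$$\int\partial_yg\,Y\,dt=[GY]-\int Ga'S\,dt.$$

By Lemma 3.2, they are bounded by $C|\delta|$ when $t\le4$ and $|v|\le\sup_{B_{4R}}|w|$.

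Let $\chi(t)$ be a smooth function equal to $1$ for $t\le3$ and to $0$ for $t\ge4$, and put $\Phi=\chi\Psi$. Since $|a|\le1$, the part of the support of $\widehat\Psi$ with $t\le4$ lies in the fixed rectangle $[-10,10]\times[-3,4]$. On this rectangle,

$$\|\partial_y\widehat\Psi\|_{L^2}\le C|\delta|(1+\sqrt T). \tag{3.17}$$

By (3.9),

$$g=\partial_\tau\widehat\Phi-\chi'\widehat\Psi-\widehat{\Phi_v}\,(\partial_\tau w-b(s))+\widehat{\Phi_s}\,\partial_yq.$$

We multiply by $\partial_ym_\epsilon$, integrate, and estimate the four terms as $\epsilon\to0$.

The Jacobian of $(\widehat\Phi,m_\epsilon)$ has integral zero. Hence, by (3.13) and (3.17),

$$\Big|\int\partial_\tau\widehat\Phi\,\partial_ym_\epsilon\Big|=\Big|\int\partial_y\widehat\Phi\,\partial_\tau m_\epsilon\Big|\le C|\delta|(\sqrt T+T).$$

The second term equals $\int\chi'\,\partial_y\widehat\Psi\,(m_\epsilon-\lambda(0)\theta_*)$. By (3.10) and (3.17), its limit is $o(1)(1+\sqrt T)$.

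The function $\partial_ym_\epsilon$ vanishes a.e. on $\Pi\setminus U$. By (3.4), the third term is therefore bounded by

$$C|\delta|\int_{U\cap B_{11}}|q|\,(|\nabla\sigma|+|\nabla\vartheta_\epsilon|).$$

Its upper limit is at most $C|\delta|\sqrt T$.

In the fourth term, the part in which the derivative falls on $N$ is at most $C|\delta|T$. For the other part, put $A=N\widehat{\Phi_s}$. This function belongs to $H^1$, has compact support, vanishes off $U$, and satisfies $|A|\le C|\delta|$. We have

$$\int A\,\partial_yq\,\partial_y\vartheta_\epsilon=-\int_U\partial_yA\;q\,\partial_y\vartheta_\epsilon-\int_UA\,q\,\partial_y^2\vartheta_\epsilon.$$

By (3.15), the first integral on the right tends to zero, and the modulus of the second has upper limit at most $C|\delta|T$.

Inserting these bounds into (3.16), we find

$$T\le C|\delta|(T+\sqrt T)+o(1)(1+\sqrt T).$$

If $C\delta_0\le1/2$, it follows that $T\le C\delta^2$ for large indices. ∎

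**Lemma 3.4.** *For each $\Lambda\ge2$ there are $R=R(\Lambda)$ and $\delta_0=\delta_0(\Lambda)$ for which no flat sequence exists.*

*Proof.* We take $R$ large and then $\delta_0$ small, and suppose that a flat sequence exists. By Lemma 3.3 and Fubini's theorem, there are $t_-\in(-R,-R/2)$ and $t_+\in(R/2,R)$ such that $w(\cdot,t_\pm)$ and $s(\cdot,t_\pm)$ belong to $H^1(-3R,3R)$, and

$$\int_{-3R}^{3R}|\partial_ys(y,t_\pm)|^2dy\le\frac{C\delta^2}R,\qquad\int_{-3R}^{3R}(w^2+|\nabla w|^2)(y,t_\pm)\,dy=o(1). \tag{3.18}$$

We may also assume that $t_\pm$ are Lebesgue points of the map $t\mapsto(\psi,w,s)(\cdot,t)$, with values in $L^1$. By (3.18) and interpolation, $s(\cdot,t_\pm)\to0$ uniformly.

Consider the curves

$$z_\pm(y)=\big(y,w(y,t_\pm),s(y,t_\pm)\big),\qquad|y|<3R.$$

Let $E_\pm$ be the set of $y$ at which $z_\pm$ is differentiable and $|\partial_yw|+|\partial_ys|\le|\delta|R^{-1/4}$. By (3.18), the complement of $E_\pm$ in $(-3R,3R)$ has measure at most $CR^{-1/2}$. Let $\Theta$ be the flow map of (3.6) from $t_-$ to $t_+$.

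*Step 1: most of the incoming curve is carried into the outgoing curve.* Let $H$ solve $\mathcal LH=0$ with $H(t_-,\cdot)\in C_c^1((1,2)\times\mathbb R^2)$. Then $\widehat H$ vanishes near the vertical sides of $\Pi$.

Where $\psi>0$ we have $|\theta|<1$, and hence $q=0$. Thus $\partial_yq=0$ and $\partial_\tau w=b(s)$ a.e. on this set. By (3.9), $\psi\,\partial_\tau\widehat H=0$, so that

$$\operatorname{div}(\widehat H\psi\tau)=\widehat H\operatorname{div}(\psi\tau).$$

Integrating between $t_-$ and $t_+$ and using Lemma 3.3 gives

$$\Big|\int(\psi\widehat H)(y,t_+)\,dy-\int(\psi\widehat H)(y,t_-)\,dy\Big|\le C_R|\delta|\sup|H|.$$

Let $\nu_\pm$ be the image of $\psi(y,t_\pm)\,dy$ under $z_\pm$. We have shown that $|\nu_+(\Theta A)-\nu_-(A)|\le C_R|\delta|$ for each Borel set $A\subseteq(1,2)\times\mathbb R^2$. Take

$$A=z_-\big((1,2)\big)\setminus\Theta^{-1}z_+(E_+).$$

Then $\nu_+(\Theta A)\le CR^{-1/2}$. Moreover, $\psi(\cdot,t_-)\to1$ in $L^1$ by (3.10) and (3.18). Hence the set

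$$E=\{y\in E_-\cap(1,2):\Theta z_-(y)\in z_+(E_+)\}$$

satisfies

$$|E|\ge1-CR^{-1/2}-C_R|\delta|\ge9/10. \tag{3.19}$$

*Step 2: the phase is constrained on $E$.* For $y\in[1,2]$, consider the trajectory through $z_-(y)$ at time $t_1=t_-$, and let $P(y)$ be the number defined in Lemma 3.2(iii). Where $z_-'(y)$ exists, let $(Y,V,S)$ solve (3.7) with this initial value.

Let $y$ be a nonisolated point of $E$, and write $\Theta z_-(y)=z_+(y_+)$. On $E$, the curve $\Theta z_-$ lies on the graph $z_+$. Differentiating along a sequence in $E$ tending to $y$, we get

$$(Y,V,S)(t_+)=Y(t_+)\,z_+'(y_+).$$

Thus $|S(t_+)|\le|Y(t_+)|\,|\delta|R^{-1/4}$. Lemma 3.2(ii) gives $|Y-1|\le1/2$, and then

$$|G(t_+)|\le3|\delta|R^{-1/4}+C_R\delta^2.$$

Since $G(t_+)=G(3)-G(-3)$, Lemma 3.2(iii) shows that $|\sin(P(y)/\ell+\pi/4)|\le1/10$ for a.e. $y\in E$. With (3.19), this yields

$$\int_1^2y\sin^2\Big(\frac{P(y)}\ell+\frac\pi4\Big)dy\le\frac2{100}+\frac2{10}<\frac14. \tag{3.20}$$

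*Step 3: the phase is almost equidistributed.* By Lemma 3.2(ii), $P$ is a Lipschitz function of $z_-(y)$, so it is absolutely continuous. For a.e. $y$, the derivative $P'(y)$ is the product of the first coordinate of the trajectory and of $Y$, both evaluated at the minimizing time. The former is $y+o(1)$. Hence Lemma 3.2(ii) and (3.18) give

$$\int_1^2|P'(y)-y|\,dy\le C_R|\delta|.$$

The left-hand side of (3.20) is therefore at least

$$\int_1^2P'\sin^2\Big(\frac P\ell+\frac\pi4\Big)dy-C_R|\delta|=\frac{P(2)-P(1)}2+O(\ell)-C_R|\delta|\ge\frac34-C_R|\delta|,$$

with a larger $C_R$ in the last expression. For small $\delta_0$, this contradicts (3.20). ∎

From now on, $R$ and $\delta_0$ are those of Lemma 3.4. The next lemma makes that result stable under small errors in the load. It also deals with the exceptional stresses.

**Lemma 3.5.** *For each $\Lambda\ge2$ there are $\eta>0$ and numbers $\varepsilon_\Lambda(\ell)>0$, $0<\ell<\eta$, with the following property. Let $0<\ell<\eta$ and $F\in\mathcal F_\Lambda$, and assume (3.2). Suppose that $w$ solves (3.1) with an additional right-hand side of $L^2$ norm at most $\varepsilon_\Lambda(\ell)$, and that $\|w\|_{H^1(B_{5R})}\le\eta$. Then neither of the following holds:*

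(a) $F\in\mathcal M_\Lambda$;

(b) $|\{\omega\in B_{5R}:\nabla F(\nabla w(\omega))\ne0\}|\le\eta$.

*Proof.* Fix $\eta$ and $\ell$, and suppose that there are solutions $w_j$, with integrands $F_j$, which satisfy (a) or (b) and whose errors tend to zero. Passing to a subsequence, we may assume that the same alternative always holds, that $w_j\rightharpoonup w$ in $H^1$, that $F_j\to F$ in $C^1_{\rm loc}$, and that the data in (3.2) converge uniformly.

By dominated convergence, $\nabla F_j(\nabla w)\to\nabla F(\nabla w)$ in $L^2$. Testing with $\zeta(w_j-w)$, where $\zeta\ge0$ is a cutoff function, gives

$$\int\zeta\big(\nabla F_j(\nabla w_j)-\nabla F_j(\nabla w)\big)\cdot\nabla(w_j-w)\to0.$$

By cocoercivity, the stresses converge to $\nabla F(\nabla w)$ in $L^2_{\rm loc}$. So $w$ solves (3.1) exactly, and $\|w\|_{H^1}\le\eta$. Alternative (b) passes to the limit by Fatou's lemma. Alternative (a) does so by the Arzelà–Ascoli theorem, since $F_j^*\to F^*$ locally uniformly.

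If the lemma were false, we would thus obtain exact solutions with $\eta\to0$ and $\ell\to0$, all satisfying (a) or all satisfying (b). Lemma 3.4 excludes the first case.

In the second case, $\sigma$ and the right-hand side $f$ belong to $H^1_{\rm loc}$. Hence $f=0$, and then $\nabla f=0$, a.e. on $\{\sigma=0\}$. It follows that $\nabla g_\ell\to0$ in measure. This is impossible, since $|\nabla g_\ell|=\ell^{-1/2}|\omega|\,|\sin(|\omega|^2/2\ell)|$ for $1<|\omega|<2$. ∎

We now define the set of universal parameters. For an integer $\Lambda\ge2$ and small $\rho>0$, put $\ell(\rho)=\rho^{1/(2\mu)}$ and

$$\Gamma_{\Lambda,\rho}(\omega)=\frac1\rho\sum_{\omega'\in10R\rho\mathbb Z^2}g_{\ell(\rho)}\Big(\frac{\omega-\omega'}\rho\Big).$$

Only the finitely many plates that meet $\Omega$ are retained. They are disjoint, and therefore

$$\|\Gamma_{\Lambda,\rho}\|_{C^{0,\alpha}}\le C\rho^{-1-\alpha}\ell(\rho)^{1/2-\alpha}=C\rho^{1-\alpha}. \tag{3.21}$$

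For $j\in\mathbb Z$ and $n\in\mathbb N$, let $O_{\Lambda,j,n}$ be the set of all $x\in X$ for which there are $\rho<1/n$ and $\phi\in C_c^\infty(\mathbb R^2)$ such that $\varepsilon_\Lambda(\ell(\rho))$ is defined and

$$\|\phi\|_{C^2}\le\rho^{-1/4},\qquad\|x-\phi-2^j\Gamma_{\Lambda,\rho}\|_{L^2(\Omega)}<\varepsilon_\Lambda(\ell(\rho))/n. \tag{3.22}$$

Let $\mathcal G$ be the set of those $x\in\bigcap_{\Lambda,j,n}O_{\Lambda,j,n}$ which are not of class $H^1$ on any disc in $\Omega$.

**Lemma 3.6.** *The set $\mathcal G$ is a dense $G_\delta$-subset of $X$. Let $x\in\mathcal G$, let $F$ be the convex envelope of an admissible $W$, and let $D\subseteq\Omega$ be open. Suppose that $u\in H^1(D)$ satisfies*

$$-\operatorname{div}\nabla F(\nabla u)=c_1x+c_2u,\qquad c_1\in\mathbb R\setminus\{0\},\quad c_2\in\mathbb R. \tag{3.23}$$

*Then $\nabla u(\omega)$ is an extreme point of its face for a.e. $\omega\in D$.*

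*Proof.* Each $O_{\Lambda,j,n}$ is open, and it is dense by (3.21). For a disc $B\subset\Omega$, the set $\{x:\|x\|_{H^1(B)}\le n\}$ is closed in $X$. It is nowhere dense, because $\Gamma_{2,\rho}\to0$ in $X$ while $\|\Gamma_{2,\rho}\|_{H^1(B)}\to\infty$ as $\rho\to0$. Only countably many discs need be considered, so the first assertion follows from Baire's theorem.

Suppose that the second assertion fails, and put $\sigma=\nabla F(\nabla u)$. By Definition 2.1(ii), there is an $L^2$-Lebesgue point $\omega_*$ of $u$ and $\nabla u$ such that, with $\xi_*=\nabla u(\omega_*)$ and $\sigma_*=\nabla F(\xi_*)$, one of the following holds:

(a′) $\sigma_*$ is regular and $\xi_*$ is not an endpoint of its face;

(b′) $\omega_*$ is a density point of $\{\sigma=\sigma_*\}$.

Put $\tilde F(\xi)=F(\xi_*+\xi)-F(\xi_*)-\sigma_*\cdot\xi$. Choose an integer $\Lambda$ so that $\tilde F\in\mathcal F_\Lambda$, and so that $\tilde F\in\mathcal M_\Lambda$ in case (a′). Choose $j$ so that $\delta=2^jc_1$ satisfies $\delta_0/2\le|\delta|\le\delta_0$.

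For each $n$, take $\rho$ and $\phi$ as in (3.22), and let $\omega'$ be a point of $10R\rho\mathbb Z^2$ nearest to $\omega_*$. For large $n$, the disc $\omega'+\rho B_{5R}$ lies in $D$ and meets exactly one plate. Let $\bar u$ be the mean of $u$ over this disc, and put

$$w(\omega)=\frac{u(\omega'+\rho\omega)-\bar u}\rho-\xi_*\cdot\omega,\qquad\omega\in B_{5R}.$$

By the choice of $\omega_*$ and Poincaré's inequality, $\bar u$ stays bounded and $\|w\|_{H^1(B_{5R})}\to0$ as $n\to\infty$.

The function $w$ solves (3.1) for $\tilde F$, with $\ell=\ell(\rho)$, $\kappa=c_2\rho^2$ and

$$f_0(\omega)=c_1\rho\,\phi(\omega'+\rho\omega)+c_2\rho\bar u+c_2\rho^2\xi_*\cdot\omega,$$

up to an error of $L^2$ norm at most $|c_1|\varepsilon_\Lambda(\ell)/n$. We have $\|f_0\|_{W^{2,\infty}}+|\kappa|=O(\rho^{3/4})$, while $\ell^\mu=\rho^{1/2}$. So the hypotheses of Lemma 3.5 hold for large $n$. But (a′) implies (a), and (b′) implies (b) for large $n$. This is a contradiction. ∎

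We use the terminology of [15], with convergence understood in the norm of $H^1(D)$.

**Definition 3.1.** A maximization problem on $Z$ is *generalized well-posed* if each maximizing sequence has a subsequence converging in $H^1(D)$ to a solution. It is *well-posed* if, in addition, the solution is unique.

**Theorem 3.1.** *The dense $G_\delta$-subset $\mathcal G$ of $X$ has the following properties. For every $x\in\mathcal G$, every admissible $W$, every nonempty open $D\subseteq\Omega$ and every $u_0\in H^1(D)$:*

(i) *problem (1.1) is generalized well-posed for all $1\le p<2$;*

(ii) *problem (1.2) is well-posed for all $p\ge1$, and problem (1.3) is well-posed.*

*Proof.* Let $\{z_n\}$ be a maximizing sequence for one of the problems. It is bounded in $H^1(D)$ by coercivity. Passing to a subsequence, we may assume that $z_n\to u$ weakly in $H^1(D)$ and strongly in $L^2(D)$. By Proposition 2.1 and weak lower semicontinuity, $u$ solves the relaxed problem and $\int F(\nabla z_n)\to\int F(\nabla u)$.

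Since $x\notin H^1(D)$, we have $\|x-u\|\ne0$. The Euler equation for $u$ is therefore of the form (3.23). For (1.3) one has $(c_1,c_2)=(1,0)$, and for the other two problems $c_1=-c_2=\pm p\|x-u\|^{p-2}$. By Lemma 3.6, $\nabla u$ is a.e. an extreme point of its face.

The nonnegative functions

$$d_n=F(\nabla z_n)-F(\nabla u)-\nabla F(\nabla u)\cdot\nabla(z_n-u)$$

tend to zero in $L^1(D)$. Since $|\nabla z_n|^2\le C(1+|\nabla u|^2+d_n)$, the functions $|\nabla z_n|^2$ are equi-integrable. Any Young measure generated by a subsequence of $\{\nabla z_n\}$ is a.e. carried by the face of $\nabla u$ and has barycentre $\nabla u$. By extremality, it is a Dirac mass. Hence $\nabla z_n\to\nabla u$ in measure, and in $L^2$ by Vitali's theorem. As $J$ is continuous on $H^1(D)$, $u$ solves the original problem.

It remains to prove uniqueness in (ii). There the relaxed functionals are concave. If $u_1$ and $u_2$ are solutions, then $u=(u_1+u_2)/2$ solves the relaxed problem, and $F$ is affine on $[\nabla u_1,\nabla u_2]$ a.e. This segment lies in the face of its midpoint $\nabla u$. Lemma 3.6, applied to $u$, gives $\nabla u_1=\nabla u_2$ a.e. Thus $u_1=u_2$. ∎

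The restriction to less than half a derivative is necessary. For a unit vector $e$, consider the admissible energy

$$W_e(\xi)=\tfrac12\min\{|\xi-e|^2,|\xi+e|^2\}.$$

**Theorem 3.2.** *Suppose that $x\in L^2(\Omega)$ is of class $H^{1/2}$ on a disc $B\subseteq\Omega$. Then the following holds for almost every unit vector $e$. If $W=W_e$, $u_0=0$ and $D\subset B$ is an open rectangle with a side parallel to $e$, then problem (1.3) has no solution. Neither do problems (1.1) and (1.2) with $p>1$.*

*Proof.* Extend $x|_B$ to $\tilde x\in H^{1/2}(\mathbb R^2)$, and let $\phi_e\in L^2(\mathbb R^2)$ solve $\phi_e+e^\perp\cdot\nabla\phi_e=\tilde x$. For $k\in\mathbb R^2$,

$$\int_{S^1}\frac{1+|k|^2}{1+(k\cdot e^\perp)^2}\,de=2\pi(1+|k|^2)^{1/2}.$$

By Plancherel's theorem, $\phi_e\in H^1(\mathbb R^2)$ for almost every $e$. Fix such an $e$, and choose coordinates so that $e=(1,0)$ and $D=I_1\times I_2$.

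Suppose that $u$ solves one of the problems. The convex envelope of $W_e$ is

$$F(\xi)=\tfrac12\big((|\xi_1|-1)^+\big)^2+\tfrac12\xi_2^2.$$

By Proposition 2.1, $u$ solves the relaxed problem and $W_e(\nabla u)=F(\nabla u)$ a.e. Hence $|\partial_yu|\ge1$ and

$$\nabla u=\sigma+\theta e,\qquad\text{where }\sigma=\nabla F(\nabla u),\quad\theta=\operatorname{sign}\partial_yu.$$

The function $f=-\operatorname{div}\sigma$ is a linear combination of $x$ and $u$. So $f=f_1+\partial_tf_2$ with $f_1,f_2\in H^1(D)$. Since $\partial_tu=\sigma_2$, an integration by parts gives

$$\int\zeta^2\Delta_hf\,\Delta_hu\le C|h|^2+C|h|\,\|\zeta\Delta_h\sigma\|_{L^2}.$$

By (2.1) and (2.2), $\sigma\in H^1_{\rm loc}(D)$. Consequently,

$$\partial_t\theta=\partial_y\sigma_2-\partial_t\sigma_1\in L^2_{\rm loc}(D).$$

As $\theta$ takes only the values $\pm1$, it depends on $y$ alone.

The boundary condition implies that $\partial_yu(\cdot,t)\to0$ in the sense of distributions as $t$ tends to an endpoint of $I_2$. If $\sigma_1=0$ a.e., then $\partial_yu=\theta(y)$, which contradicts this.

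Otherwise, for a set of $t$ of positive measure, $\sigma_1(\cdot,t)$ is continuous and not identically zero. Since $\theta=\operatorname{sign}\sigma_1$ where $\sigma_1\ne0$, the function $\theta$ is constant on some interval $I\subset I_1$. Then $\theta\,\partial_yu\ge1$ on all of $I\times I_2$, which is again a contradiction. ∎

Theorems 3.1 and 3.2 together give the exact threshold.

**Corollary 3.1.** *Call $x\in L^2(\Omega)$ universal if problem (1.3) has a solution for every admissible $W$, every nonempty open $D\subseteq\Omega$ and every $u_0\in H^1(D)$.*

(i) *If $0\le s<1/2$, the universal functions contain a dense $G_\delta$-subset of $H^s(\Omega)$. If $s\ge1/2$, then $H^s(\Omega)$ contains no universal function.*

(ii) *For each exponent less than $1/2$ there are universal functions which are Hölder continuous with that exponent. There are none with an exponent greater than $1/2$.*

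We end with an application to optimal control in the coefficients.

**Corollary 3.2.** *Let $x\in\mathcal G$ and let $D\subseteq\Omega$ be nonempty and open. Let $A_1,\dots,A_m$ be symmetric positive definite matrices and $\lambda_1,\dots,\lambda_m$ real numbers. For a measurable partition $E=(E_1,\dots,E_m)$ of $D$, let $u_E\in H_0^1(D)$ solve*

$$-\operatorname{div}\Big(\sum_i1_{E_i}A_i\nabla u_E\Big)=x.$$

*Then $\frac12\int_Dxu_E-\sum_i\lambda_i|E_i|$ attains its maximum over all partitions, and all optimal partitions have the same state $u_E$.*

*Proof.* Put $W_i(\xi)=\frac12A_i\xi\cdot\xi+\lambda_i$. The quantity to be maximized equals

$$\max_{z\in H^1_0(D)}\Big(\int_Dxz-\sum_i\int_{E_i}W_i(\nabla z)\Big).$$

Maximizing first over $E$ gives problem (1.3) for the admissible energy $W=\min_iW_i$. By Theorem 3.1, that problem has a unique solution $u$. Any partition with $W_i(\nabla u)=W(\nabla u)$ on $E_i$ is optimal. Conversely, the state of an optimal partition solves (1.3), and so it equals $u$. ∎
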